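# Likelihood Inference for the Number of Fuzzy Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before the centers of a fuzzy clustering can be interpreted, one has to decide how many of them are real. Wu, Zhu and Zhang (2026) turned weighted fuzzy $c$-means (WFCM) into a likelihood model and proposed a likelihood-ratio statistic for this purpose. They left its null distribution open.

We determine this distribution for any number of true and surplus centers, in every dimension $d$, with no restriction on the weights or centers. Each surplus center adds $2\log n+(d-2)\log\log n+O_p(1)$ to the statistic. The limit law has a phase transition at fuzziness $m=1+4/d$. Below this value, surplus centers capture small clumps of observations, and the limit involves an explicit constant obtained from a Catalan-type series. Above it, they capture single observations, and an independent squared truncated normal term appears. At the transition we obtain only the leading term.

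We deduce that the fitted-null bootstrap is valid, identify exactly which penalties select the number of clusters consistently, and show that an overfitted model still estimates the true centers at rate $n^{-1/2}$. Below the transition this estimate is efficient, and the test attains the sharp detection boundary for a rare cluster.

## 1 Introduction

Fuzzy clustering is used when groups shade into one another, as cell types or stages of a disease do. In these settings it is hard to tell whether a fitted center represents a group at all. Fuzzy $c$-means (Bezdek, 1981) returns as many centers as it is asked for, and the usual validity indices come with no error probabilities.

Wu, Zhu and Zhang (2026), cited below as WZZ, made the question a statistical one. They built a density from a weighted fuzzy $c$-means loss, with weights intended to accommodate small clusters. They proved consistency and asymptotic normality when the number of centers is correct, the centers are separated, and the parameters lie in a compact set. They also proposed a likelihood-ratio test of whether two centers coincide. Its null hypothesis lies outside their theory, so they calibrated it by a bootstrap and assessed it by simulation.

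### 1.1 Our Contributions

We give the asymptotic theory of the WFCM likelihood when too many centers are fitted. Theorem 1 finds the null law of the likelihood-ratio statistic. The analogous problem for a two-component normal location mixture was raised by Hartigan (1985) and solved by Liu and Shao (2004), and there the statistic grows like $\log\log n$. Here it grows like $\log n$, and its limit law changes at a critical fuzziness.

Theorem 2 describes the overfitted estimator. The surplus centers move into the tails and shrink, while the others estimate the true centers at rate $n^{-1/2}$. In overfitted finite mixtures, by contrast, true components can split, and the usual rate is $n^{-1/4}$ (Chen, 1995; Le et al., 2026).

Theorem 3 justifies the bootstrap calibration of WZZ and gives a necessary and sufficient condition on the penalty for consistent selection of the number of clusters. Theorem 4 shows that, below the transition, no test can detect rarer clusters than the likelihood-ratio test does.

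### 1.2 Organization

Section 2 recalls the model, Section 3 defines the procedures, Section 4 states the results, and Section 5 discusses their limits. The supplementary materials contain the proofs (Appendices A–F) and the related literature (Appendix G).

## 2 Notation and Preliminaries

Fix $d\ge1$ and $m>1$, and put $q=2/(m-1)$. The WFCM model has centers $v_j$, positive weights $w_j$ summing to one, and a scale $\sigma$. We use the *widths* $\delta_j=\sigma/\sqrt{w_j}$, which correspond one-to-one to $(\sigma,w)$. For $\theta=(v_j,\delta_j)_{j\le k}$ in $\Theta_k=\{\mathbb R^d\times(0,\infty)\}^k$, the density is
$$
f_\theta=\frac{e^{-E_\theta}}{Z_\theta},\qquad E_\theta=U_\theta^{-2/q},\qquad U_\theta(x)=\sum_{j=1}^k\Big(\frac{\delta_j}{\|x-v_j\|}\Big)^q,\qquad Z_\theta=\int e^{-E_\theta}.
$$
Coincident centers merge by adding their values of $\delta^q$, so the models are nested.

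The data $X_1,\dots,X_n$ are i.i.d. from $f_0=f_{\eta_0}$, where $\eta_0=(v_j^0,\delta_j^0)_{j\le k_0}$ has $k_0\ge1$ distinct centers. We write $E_0$, $Z_0$ and $P_0$ for its energy, normalizer and law. Let
$$
\ell_n(\theta)=\sum_i\log\frac{f_\theta}{f_0}(X_i),\qquad \mathbb Gg=\sum_i g(X_i)-nP_0g,\qquad h^2(f,g)=\int(\sqrt f-\sqrt g)^2 .
$$

We use the following facts from WZZ (Appendix B), which are immediate in the Gaussian case $k_0=1$. For $\eta\in\Theta_{k_0}$ near $\eta_0$, the energy $E_\eta(x)$ is twice continuously differentiable in $\eta$, with derivatives bounded by $C(1+\|x\|^2)$. If $\dot E$ is its gradient at $\eta_0$, then $I=\operatorname{Var}_0(\dot E)$ is positive definite. Hence, on shrinking neighborhoods of $\eta_0$, we have $h(f_\eta,f_0)\asymp\|\eta-\eta_0\|$ and
$$
\ell_n(\eta)=\xi^\top\zeta_n-\tfrac12\xi^\top I\xi+o_p(1+\|\xi\|^2),\qquad \xi=\sqrt n(\eta-\eta_0),\quad \zeta_n=-n^{-1/2}\mathbb G\dot E. \tag{1}
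$$

## 3 A Likelihood Framework for the Number of Clusters

**Testing.** Let $k=k_0+r$ with $r\ge1$. The statistic for $k_0$ against $k$ centers is
$$
\Lambda_n=2\Big\{\sup_{\Theta_k}\ell_n-\sup_{\Theta_{k_0}}\ell_n\Big\}.
$$
The center-equality statistic of WZZ is the case $r=1$. As in their fitting algorithm, we place no bounds on the parameters. Let $\tilde\eta$ be the maximum likelihood estimator in $\Theta_{k_0}$. The *bootstrap test* rejects when $\Lambda_n$ exceeds the $1-\alpha$ quantile of its distribution under $f_{\tilde\eta}$.

**Selection.** Given a fixed bound $\bar k>k_0$ and a penalty $p_n\ge0$ per center, let $\hat k$ maximize $\sup_{\Theta_k}\ell_n-kp_n$ over $k\le\bar k$.

**What a surplus center gains.** The density equals $1/Z_\theta$ at every center. Place a new center at an observation $X_i$ and let its width tend to zero. The energy of $X_i$ drops to zero, no other energy increases, and the normalizer is unchanged in the limit. Therefore
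$$
\sup_{\Theta_k}\ell_n\ \ge\ \text{the sum of the $r$ largest values of }E_0(X_i). \tag{2}
$$
Each of these values is about $\log n$. A tight clump of $l$ observations, each with energy about $l^{-1}\log n$, offers the same gain. A center wide enough to cover such a clump also perturbs the rest of the density, by roughly $n^{-q/d}$. This is affordable when $q>d/2$ and too costly when $q<d/2$, which explains the phase transition.

## 4 Theory

Put $m_*=1+4/d$, so that $m<m_*$ means $q>d/2$. With $s^q=\sum_j(\delta_j^0)^q$, define
$$
b_n=\log n+\Big(\frac d2-1\Big)\log\log n+\log\frac{\pi^{d/2}s^d}{Z_0\,\Gamma(d/2)},\qquad
K_d=\Big(1+\frac2d\Big)\Big\{\Big(1+\frac2d\Big)^{d/2}-1\Big\}.
$$
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $Y$ be an independent standard normal variable, and $Y_+=\max(Y,0)$.

**Theorem 1 (Null distribution).**

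(i) For every $m>1$, $\ \Lambda_n=2r\log n+O_p(\log\log n)$.

(ii) If $m<m_*$, then $\displaystyle \Lambda_n-2rb_n\xrightarrow{d}2\sum_{j=1}^r\log\frac{K_d}{\Gamma_j}$.

(iii) If $m>m_*$, then $\displaystyle \Lambda_n-2rb_n\xrightarrow{d}2\sum_{j=1}^r\log\frac1{\Gamma_j}+Y_+^2$.

For example, $K_1=3\sqrt3-3$, $K_2=2$, and $K_d\to e-1$. For one center against two in the plane, with any $m<3$,
$$
\Pr(\Lambda_n\le2\log n+2x)\to\exp(-2e^{-x}).
$$
Both regimes occur in WZZ. Their testing simulation has $m<m_*$, and their three applications select $m>m_*$.

The supremum over $\Theta_k$ need not be attained, so we consider any $\hat\theta$ with $\ell_n(\hat\theta)\ge\sup_{\Theta_k}\ell_n-o_p(1)$. Let $\hat\eta$ consist of its $k_0$ widest centers and their widths. Labels are matched to the truth. Put
$$
\Phi=E_0^{1+q/2},\qquad \mu=\operatorname{Cov}_0(-\dot E,\Phi),\qquad \omega^2=\operatorname{Var}_0\Phi-\mu^\top I^{-1}\mu .
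$$
Here $\omega>0$, because $\Phi$ grows faster than quadratically and $\dot E$ does not.

**Theorem 2 (The overfitted estimator).**

(i) For every $m>1$ there is a constant $C$ such that, with probability tending to one, $\|\hat\eta-\eta_0\|\le n^{-1/2}\log^Cn$ and the other $r$ widths are at most $n^{-1/d}\log^Cn$.

(ii) If $m<m_*$, then $\sqrt n(\hat\eta-\tilde\eta)\to0$ in probability. Hence $\sqrt n(\hat\eta-\eta_0)\xrightarrow{d}\mathcal N(0,I^{-1})$.

(iii) If $m>m_*$, then $\sqrt n(\hat\eta-\eta_0)\xrightarrow{d}\mathcal N(0,I^{-1})-\omega^{-1}Y_+I^{-1}\mu$, and the two terms are independent.

In cases (ii) and (iii), the norms of the other $r$ centers have exact order $\sqrt{\log n}$ in probability.

Thus one overfitted model reveals $k_0$, as the number of widths exceeding $1/\log n$. For $m<m_*$, Wald intervals for the retained centers have their nominal asymptotic coverage.

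**Theorem 3 (Calibration and selection).** Let $m\ne m_*$ and $p_n=o(n)$.

(i) The bootstrap test has asymptotic level exactly $\alpha$.

(ii) $\Pr(\hat k=k_0)\to1$ if and only if $p_n-b_n\to\infty$. If $p_n-b_n\to-\infty$, then $\Pr(\hat k=\bar k)\to1$.

So AIC, and every penalty of order $\log\log n$, selects the largest model offered. BIC has $p_n=\frac{d+1}2\log n$ and is consistent. In dimension one it exceeds the threshold by only $\frac12\log\log n+O(1)$.

Finally, fix a closed ball $\mathcal K$ containing no true center. For $v\in\mathcal K$, let $f_v$ be obtained from $f_0$ by adding a center at $v$, with width uniformly of order $(\log n/n)^{1/d}$. This center is the one of highest membership for about $\log n$ observations.

**Theorem 4 (Detection of a rare cluster).** Let $m<m_*$, and suppose that $n\operatorname{KL}(f_v,f_0)/\log n\to\kappa$ uniformly in $v\in\mathcal K$. If $\kappa>1$, the power of the bootstrap test with $r=1$ tends to one uniformly in $v$. If $\kappa<1$, every test of asymptotic level $\alpha$ under $f_0$ has minimum power over $v$ at most $\alpha+o(1)$.

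## 5 Discussion

Without restrictions on the weights, the WFCM likelihood uses surplus centers to cover a few extreme observations. This raises the critical value by about $2\log n$ per center, but it preserves the parametric rate for the true centers.

Several questions remain. At $m=m_*$ we prove only Theorems 1(i) and 2(i). The results assume a correctly specified density and fixed $d$, $k$ and $m$. They concern global suprema, and a local optimizer or a fixed floor on the weights defines a different statistic. The proofs suggest starting surplus centers at observations of high energy. Our error terms decay only logarithmically, and we have not studied finite-sample accuracy.

## References

- Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 9–25.
- Bezdek, J. C. (1981). *Pattern Recognition with Fuzzy Objective Function Algorithms*. Plenum.
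- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.
- Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23, 221–233.
- Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.
- Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 833–851.
- Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59, 1115–1128.
- Graham, R., Knuth, D. and Patashnik, O. (1994). *Concrete Mathematics*, 2nd ed. Addison-Wesley.
- Hagiwara, K., Hayasaka, T., Toda, N., Usui, S. and Kuno, K. (2001). Upper bound of the expected training error of neural network regression for a Gaussian noise sequence. *Neural Networks* 14, 1419–1429.
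- Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conf. in Honor of Neyman and Kiefer* 2, 807–810.
- Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* 124, 2824–2867.
- Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 377–384.
- Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.
- Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.* 37, 1137–1153.
- Liu, X. and Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* 31, 807–832.
- Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 61–81.
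- Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Stat.* 40, 752–769.
- Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. *Electron. J. Stat.* 10, 2641–2684.
- Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* 6, 191–213.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.
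- Wu, Q., Zhu, Z. and Zhang, A. R. (2026). Statistical inference for fuzzy clustering. arXiv:2601.02656.
- Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.

---

# Supplementary Materials

## A Proof for the Leading Term

**Conventions.** Write $t=\log n$ and $u=\log t$. The constants $c,C>0$ may change from line to line, and "w.h.p." means with probability tending to one. We allow $\eta_0$ to depend on $n$, provided it converges to a point with distinct centers. All constants below are uniform along such a sequence, and (1) continues to hold.

Let $\mathcal B=[-R,R)^d$, where $R$ is the power of two in $[t,2t)$. W.h.p. it contains all the data. With $\delta_{\max}=\max_j\delta_j$,
$$
k^{-2/q}\min_j\frac{\|x-v_j\|^2}{\delta_j^2}\le E_\theta(x)\le\min_j\frac{\|x-v_j\|^2}{\delta_j^2},\qquad Z_\theta\asymp\delta_{\max}^d. \tag{3}
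$$
Also $\|\nabla E_0(x)\|\le C(1+\|x\|)$. As $\|x\|\to\infty$, the function $E_0$ and its radial derivative are asymptotic to $\|x\|^2/s^2$ and $2\|x\|/s^2$. So the volume $V(L)$ of $\{E_0\le L\}$ satisfies
$$
V'(L)\sim\frac{\pi^{d/2}s^d}{\Gamma(d/2)}L^{d/2-1},\qquad e^{b_n}\sim\frac{nV'(t)}{Z_0}. \tag{4}
$$
In particular, each of the $r$ largest values of $E_0(X_i)$ is $b_n+O_p(1)$.

**Empirical processes.** The families of functions used below are defined by fixed first-order formulas in $+,\times,<,\exp$ with finitely many real parameters. Normalizers and $n$ count as parameters. By Wilkie (1996) and Laskowski (1992), their level sets and subgraphs form VC classes whose dimension is bounded independently of $n$. We use three standard consequences.

First, w.h.p. $|\mathbb G1_A|\le C\{\sqrt{ntP_0(A)}+t\}$ for all sets $A$ in such a class (Boucheron et al., 2005, Theorem 5.1). Let $\|g\|_2$ be the $L^2(P_0)$ norm and $\|g\|_*=\sqrt n\|g\|_2+\|g\|_\infty$. Integrating over level sets gives, w.h.p. and for all $g$ in the family,
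$$
|\mathbb Gg|\le C\int_0^{\|g\|_\infty}\Big\{\sqrt{ntP_0(|g|>z)}+t\Big\}dz\le Ct^{3/2}\|g\|_*. \tag{5}
$$
The last step uses Chebyshev's inequality for $z>\|g\|_\infty/\sqrt n$.

Second, a VC-subgraph family bounded by $M$ is covered by $(CM/\varepsilon)^C$ balls of radius $\varepsilon\le M$ in $L^2(\nu)$, for any probability measure $\nu$. Third, a family with envelope $\bar g$ satisfies $\mathbb E\sup|\mathbb Gg|\le C\sqrt n\|\bar g\|_2$. These are Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996).

In the next two lemmas $k\ge1$ is arbitrary and $h_\theta=h(f_\theta,f_0)$.

**Lemma 5 (Localization).** W.h.p., every $\theta\in\Theta_k$ with $\ell_n(\theta)\ge-n$ satisfies $c\le\delta_{\max}\le C$ and $\ell_n(\theta)\le Ct-nh_\theta^2$.

*Proof.* Any $k$ balls of a small fixed radius have $P_0$-mass at most $1/4$, so w.h.p. they miss half of the data. By (3),
$$
-n^{-1}\sum_i\log f_\theta(X_i)\ge c\delta_{\max}^{-2}+d\log\delta_{\max}-C.
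$$
This gives the bounds on $\delta_{\max}$, and hence $f_\theta\le C$.

Discard centers of norm greater than a large power of $n$. Round the other centers, their widths and $1/Z_\theta$ to a sufficiently fine grid of mesh $n^{-C}$. The map $U\mapsto\exp(-U^{-2/q})$ is Lipschitz. So on $\mathcal B$ these operations change $f_\theta$ by at most $n^{-3}$, except within distance $n^{-3}$ of the rounded centers, where we use the bound $C$.

We obtain a list of $n^C$ functions such that each $\theta$ has a listed $\bar f\ge f_\theta$ on $\mathcal B$ with $\int_{\mathcal B}(\bar f-f_\theta)\le n^{-2}$. Then $\int_{\mathcal B}(\bar ff_0)^{1/2}\le1-h_\theta^2/2+1/n$. By Markov's inequality, w.h.p. every listed function satisfies
$$
\prod_i(\bar f/f_0)^{1/2}(X_i)\le n^{C+1}\Big\{\int_{\mathcal B}(\bar ff_0)^{1/2}\Big\}^n.
$$
Taking logarithms completes the proof. ∎

**Lemma 6 (Location of the centers).** Suppose $c\le\delta_{\max}\le C$. Let $R_j$ be the distance from $v_j$ to the true centers, truncated at one.

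(a) $\delta_j^dR_j^{d+4}\le Ch_\theta^2$ for every $j$.

(b) As $h_\theta\to0$, the sum of $\delta_j^q$ over the centers in a small fixed ball about $v_a^0$ tends to $(\delta_a^0)^q$, for each $a\le k_0$.

*Proof.* (a) For a small constant $c_1$, let $B_1=B(v_j,c_1\delta_jR_j)$ and $B_2=B(v_1^0,c_1R_j)$. By (3), $E_0-E_\theta\ge cR_j^2$ on $B_1$, with $c$ independent of $c_1$, while $E_0-E_\theta\le Cc_1^2R_j^2$ on $B_2$. So either $\log(f_\theta/f_0)\ge cR_j^2$ throughout $B_1$, where $f_\theta\ge c$, or $\log(f_\theta/f_0)\le-cR_j^2$ throughout $B_2$, where $f_0\ge c$. In both cases $h_\theta^2\ge cR_j^4(\delta_jR_j)^d$.

(b) Pass to a subsequence along which the widths and $Z_\theta$ converge, and each center converges or tends to infinity. By (a), centers with positive limiting width tend to true centers. So $U_\theta\to U^*=\sum_ac_a\|x-v_a^0\|^{-q}$ almost everywhere, with $U^*\not\equiv0$. Since $h_\theta\to0$, the function $(U^*)^{-2/q}$ differs from $E_0$ by a constant. Both have minimum zero, so they are equal and $c_a=(\delta_a^0)^q$. ∎

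For $k<k_0$, these lemmas give
$$
\sup_{\Theta_k}\ell_n\le-cn\quad\text{w.h.p.} \tag{6}
$$
For $k=k_0$ they give the existence and consistency of $\tilde\eta$. Then (1) yields
$$
\sqrt n(\tilde\eta-\eta_0)=I^{-1}\zeta_n+o_p(1),\qquad \ell_n(\tilde\eta)=\tfrac12\zeta_n^\top I^{-1}\zeta_n+o_p(1). \tag{7}
$$

Now let $k=k_0+r$, and let $\Theta^\circ$ be the set where $c\le\delta_{\max}\le C$ and $h_\theta^2\le Ct/n$. W.h.p. it contains every $\theta$ with $\ell_n(\theta)\ge0$. By Lemma 6, each $\theta\in\Theta^\circ$ has, for each true center, a center of width at least $c$ within distance $tn^{-1/(d+4)}$ of it. Choose one for each, and call these the *main* centers. The other $r$ are the *surplus* centers.

On $\mathcal B$ we have $|\log(f_\theta/f_0)|\le Ct^2$, and so
$$
\|1_{\mathcal B}\log(f_\theta/f_0)\|_2\le Ct^2h_\theta,\qquad \|1_{\mathcal B}\log(f_\theta/f_0)\|_*\le t^C. \tag{8}
$$

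Partition $2\mathcal B$ into dyadic cubes of side $\asymp n^{-1/d}$. The *address* of a surplus center is the cube containing it, or $\infty$ if it lies outside $2\mathcal B$. There are at most $Cnt^d$ addresses. The next proposition shows that little freedom remains once the addresses are fixed, whatever cancellations occur between nearby centers.

**Proposition 7.** Let $\Theta^\circ(\mathbf a)$ be the part of $\Theta^\circ$ with surplus addresses $\mathbf a=(a_1,\dots,a_r)$. There are events $\mathcal E_n$ of probability tending to one such that, for all $\mathbf a$ and $x$,
$$
\Pr\Big(\mathcal E_n,\ \sup_{\Theta^\circ(\mathbf a)}\ell_n\ge x\Big)\le t^Ce^{-x}.
$$

*Proof.* Also fix, as the address of each main center, a dyadic cube of side $r_1\asymp t^{-d-3}n^{-1/(d+4)}$ containing it. There are $t^C$ choices, so it suffices to treat one.

*A partition.* Divide $\mathcal B$ into dyadic cubes of side $\asymp1/t$. Call a cube *clear* if its distance from every finite address is at least $C_0$ times its side, where $C_0$ is a large constant. Repeatedly subdivide the cubes that are not clear, with two exceptions:

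- A cube of side $r_1$ that is too close to a main address is kept, and called a *main cube*.
- A cube that is still not clear at the size of a surplus address is removed.

Only $O(1)$ cubes at each scale are not clear. So at most $Ct^{2d}$ cubes remain, and the removed set $O$ is a union of $O(1)$ cubes with total volume $O(1/n)$.

*Polynomial approximation.* Fix a parameter $\theta^*$ with these addresses, and let $g_\theta=1_{\mathcal B\setminus O}\log(f_\theta/f_{\theta^*})$. Consider a difference $g=g_\theta-g_{\theta'}$. On a main cube, $g$ is within $Cr_1^2$ of a constant, by (3).

For a clear cube, take the complex ball about its midpoint whose radius is the cube's diameter. Each term of $U_\theta$ extends holomorphically to this ball and changes by a factor $1+O(1/C_0)$. The terms are positive at the midpoint, so the same holds for $U_\theta$. Thus $E_\theta$ is holomorphic and bounded by $Ct^2$ on the ball. By Taylor expansion, $g$ is within $n^{-2}$ of a polynomial of degree $Ct$ on the cube.

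A polynomial of degree $D$ on a cube has supremum at most $(D+1)^d$ times its root mean square, as one sees by expanding in Legendre polynomials. Put $a_Q=1+\sqrt{nP_0(Q)}$. For a main cube, $a_Qr_1^2\le Ct^{-d-3}$. Hence every remaining cube $Q$ satisfies
$$
a_Q\sup_Q|g|\le Ct^da_Q\Big(|Q|^{-1}\int_Qg^2\Big)^{1/2}+Ct^{-d-3}. \tag{9}
$$

*Covering.* Let $a=\sum_Qa_Q1_Q$, and let $\nu$ be the average of the uniform laws on the remaining cubes. The density $f_0$ varies by a bounded factor on each cube, so (8) and (9) give $\|ag_\theta\|_\infty\le t^C$. Moreover, (9) gives
$$
\|g\|_*\le Ct^d\|ag\|_\infty\le Ct^{3d}\|ag\|_{L^2(\nu)}+Ct^{-3}.
$$
Multiplication by the fixed positive function $a$ preserves the VC dimension of subgraphs. The covering bound therefore splits $\{g_\theta\}$ into $t^C$ pieces of $\|\cdot\|_*$-diameter at most $t^{-2}$.

*Conclusion.* Let $\mathcal E_n$ be the event that (5) holds and the data lie in $\mathcal B$. In each piece, choose a nonrandom $\theta'$ that maximizes $nP_0g_{\theta'}$ to within one. On $\mathcal E_n$, every $\theta$ in the piece has $\sum_ig_\theta(X_i)\le\sum_ig_{\theta'}(X_i)+2$. Consequently
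$$
e^{\ell_n(\theta)}\le e^2\prod_i\frac{\bar f}{f_0}(X_i),\qquad \bar f=f_{\theta'}1_{\mathcal B\setminus O}+C1_O .
$$
Since $\int\bar f\le1+C/n$, the product has bounded mean. Apply Markov's inequality and sum over the pieces. ∎

**Completion of Theorem 1(i).** Summing Proposition 7 over the $(Cnt^d)^r$ address vectors gives $\sup\ell_n\le rt+Cu$ w.h.p. Combine this with (2), (4) and (7). ∎

## B Separating the Main and Surplus Centers

Let $\eta$ collect the main centers of $\theta$. From now on, $j$ runs over the surplus centers. Put $W=\sum_j(\delta_j/\|x-v_j\|)^q$ and
$$
\Delta=E_\eta-E_\theta=E_\eta\{1-(1+E_\eta^{q/2}W)^{-2/q}\}.
$$
Then
$$
0\le\Delta\le\min\Big(E_\eta,\ \tfrac2qE_\eta^{1+q/2}W\Big),\qquad \Delta=\tfrac2qE_\eta^{1+q/2}W\{1+O(E_\eta^{q/2}W)\}. \tag{10}
$$

Let $\tau=t^{-A_0}$ for a large constant $A_0$. Call $\theta$ *admissible* if its surplus centers lie in $2\mathcal B$, are at distance at least $\tau$ from each other and from the true centers, and
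$$
\|\eta-\eta_0\|\le t^Cn^{-1/2},\qquad \delta_j\le t^C\min\{n^{-1/d},n^{-1/(2q)}\}.
$$
Changing these bounds by constant factors does not affect the later arguments.

**Lemma 8.** For suitable $A_0$ and $C$, w.h.p. every $\theta$ with $\ell_n(\theta)\ge r(t-u)$ is admissible.

By (2) and (4), this covers $\hat\theta$ w.h.p., and so proves Theorem 2(i).

*Proof.* At most $Cn^rt^{dr}\tau^d$ address vectors allow a violation of the conditions on location. By Proposition 7, the probability that any of them reaches $r(t-u)$ is at most $o(1)+t^C\tau^d$. This tends to zero for large $A_0$. Lemma 6 now gives $\delta_j\le t^Cn^{-1/d}$ and $\eta-\eta_0\to0$.

Let $\varsigma=\sum_j\delta_j^q$. Outside $3\mathcal B$ we have $E_\theta\ge c\|x\|^2$. By (10),
$$
h^2(f_\theta,f_\eta)\le C\int e^{-E_\theta}\min(1,\Delta^2)\le t^C\int_{3\mathcal B}\min(1,W^2)+n^{-2}.
$$
The last integral is at most $t^C/n$ if $q\ge d/2$, and at most $t^C\varsigma^2$ if $q<d/2$. Since $h(f_\eta,f_0)\asymp\|\eta-\eta_0\|$, this settles the case $q\ge d/2$. For $q<d/2$ it gives $\|\eta-\eta_0\|\le t^C(n^{-1/2}+\varsigma)$, and it remains to bound $\varsigma$.

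Suppose that $\varsigma\ge t^{A_2}n^{-1/2}$. Let $\rho=t^{-A_1}\ll\tau$. Let $\Omega$ be the ball $\|x\|\le2\sqrt u$ with the balls $B(v_j,\rho)$ removed. By (10), on $\Omega$ we have $\log(f_\theta/f_0)=G+O(n^{-c}\varsigma)$, where
$$
G=\log(Z_0/Z_\theta)-\dot E^\top(\eta-\eta_0)+\tfrac2q\Phi W.
$$
Since $f_0\ge t^{-C}$ on $\Omega$, (8) bounds the Lebesgue norm by $\|G\|_{L^2(\Omega)}\le t^{C-A_2}\varsigma$.

First take a surplus center with $\|v_j\|\le\sqrt u$. On the shell $\rho\le\|x-v_j\|\le2\rho$,
$$
G=\text{const}+\tfrac2q\Phi(v_j)\delta_j^q\|x-v_j\|^{-q}+O(t^C\rho^{1-q}\varsigma),\qquad \Phi(v_j)\ge t^{-C},
$$
with $C$ independent of $A_1$ and $A_2$. On this shell, $\|x-v_j\|^{-q}$ is at $L^2$-distance $c\rho^{d/2-q}$ from the constants. Thus $\delta_j^q\le t^C(\rho+t^{-A_2}\rho^{q-d/2})\varsigma$. Choosing first $A_1$ and then $A_2$ large gives $\delta_j^q\le t^{-q-1}\varsigma$.

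It follows that $b=\sum_{\|v_j\|>\sqrt u}\delta_j^q\|v_j\|^{-q}\ge ct^{-q}\varsigma$. The kernel $\|x\|^{-q}$ is locally square integrable, so in $L^2$ of any fixed ball,
$$
G=\text{const}-\dot E^\top(\eta-\eta_0)+\tfrac2qb\,\Phi+o(b).
$$
The function $1$, the coordinates of $\dot E$, and $\Phi$ are linearly independent on a large fixed ball. The part of that ball outside $\Omega$ has volume $o(1)$. Hence $\|G\|_{L^2(\Omega)}\ge ct^{-q}\varsigma$, which is a contradiction for large $A_2$. ∎

Let $T=t^A$ for a large constant $A$. In bounds of the form $t^CT^{-c}$ the constants do not depend on $A$, so these bounds can be made smaller than any given power of $1/t$. Define
$$
B_j=B\big(v_j,\,T\delta_j\sqrt{E_0(v_j)}\big),\qquad F=\Delta\,1_{3\mathcal B\setminus\bigcup B_j},
$$
$$
S_j=\sum_{X_i\in B_j}\Delta(X_i)-n\int_{B_j}f_\eta(e^\Delta-1),\qquad
\mathcal R_\eta(F)=\mathbb GF-n(P_\eta-P_0)F-\tfrac n2\operatorname{Var}_0F .
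$$
Thus $S_j$ is the local effect of a surplus center, and $\mathcal R_\eta(F)$ is the effect of all of them at a distance.

**Lemma 9 (Decomposition).** Let $q\neq d/2$. W.h.p., uniformly over admissible $\theta$,
$$
\ell_n(\theta)=\ell_n(\eta)+\sum_jS_j+\mathcal R_\eta(F)+o(1). \tag{11}
$$
If $q>d/2$, then $\mathcal R_\eta(F)=o(1)$.

*Proof.* Since $E_0(v_j)\ge c\tau^2$, (10) gives $\|F\|_\infty\le t^CT^{-q}$. It also gives $n\|F\|_2^2\le t^CT^{d-2q}$ if $q>d/2$, and $n\|F\|_2^2\le t^C$ if $q<d/2$, with $C$ independent of $A$. Start from the identity
$$
\ell_n(\theta)=\ell_n(\eta)+\sum_i\Delta(X_i)-n\log\{1+P_\eta(e^\Delta-1)\}.
$$
Because $f_\eta e^\Delta\le C$, the balls $B_j$ contribute at most $t^C/n$ to $P_\eta(e^\Delta-1)$. The rest contributes $P_\eta F+\frac12P_\eta F^2+o(1/n)$. Expand the logarithm to second order, and use $f_\eta/f_0=1+O(t^Cn^{-1/2})$ on $3\mathcal B$. This gives (11).

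The same bound on $f_\eta/f_0$, together with (5), shows that
$$
|\mathcal R_\eta(F)-\mathcal R_\eta(F')|\le t^C\|F-F'\|_* \tag{12}
$$
for functions from our families that are supported in $3\mathcal B$ and have $\|\cdot\|_*\le t^C$. Taking $F'=0$ gives the last claim. ∎

## C Properties of Clumps

For a nonempty set $J$ of observations with mean $\bar X_J$, define
$$
\operatorname{cost}(J)=\inf_{\delta>0}\Big\{\sum_{i\in J}\frac{\|X_i-\bar X_J\|^2}{\delta^2}+\frac{n\pi^{d/2}\delta^d}{Z_0}\Big\},\qquad
\operatorname{gain}(J)=\sum_{i\in J}E_0(X_i)-\operatorname{cost}(J).
$$
Put $\gamma=q/\{4(1+q)\}$. A *clump* is a set of at most $2t^\gamma$ observations in $\mathcal B$ whose cost is at most $\sqrt t$. Its diameter is at most $t^Cn^{-1/d}$.

**Lemma 10.** The points $\operatorname{gain}(J)-b_n$, taken over all clumps, converge in distribution on every half-line $(x,\infty)$ to a Poisson process with intensity $K_de^{-y}dy$. The singletons alone give intensity $e^{-y}dy$. Clumps with gain above $b_n+x$ have sizes and costs $O_p(1)$, and w.h.p. they are at distance at least $2\tau$ from one another.

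*Proof.* Call a clump *high* if its gain exceeds $b_n+x$.

*Expected numbers.* Describe an $l$-tuple by its mean $\bar x$ and by orthonormal coordinates $z\in\mathbb R^{d(l-1)}$ for its deviations from the mean. The Jacobian is $l^{d/2}$, the cost depends only on $\|z\|$, and $\sum E_0(x_i)=lE_0(\bar x)+o(1)$. Uniformly in $l\le2t^\gamma$, the expected number of high clumps of size $l$ is asymptotic to
$$
\frac{(n/Z_0)^l\,l^{d/2}}{l!}\int_{\operatorname{cost}\le\sqrt t}\int_{lL>b_n+x+\operatorname{cost}(z)}e^{-lL}V'(L)\,dL\,dz .
$$
By (4), the inner integral is asymptotic to $l^{-d/2}V'(t)e^{-b_n-x-\operatorname{cost}(z)}$. The expected number is therefore
$$
\{1+o(1)\}\,e^{-x}\frac{(n/Z_0)^{l-1}}{l!}\int_{\operatorname{cost}\le\sqrt t}e^{-\operatorname{cost}(z)}dz. \tag{13}
$$

Write $a=d/2$, $p=1+a$, $i=l-1$ and $\lambda=n\pi^a\delta^d/Z_0$. At the optimal width, $\|z\|^2=a\lambda\delta^2$ and the cost is $p\lambda$. So the ball $\{\operatorname{cost}\le p\lambda\}$ has volume $(Z_0/n)^ia^{ai}\lambda^{pi}/\Gamma(1+ai)$. Integrating $e^{-p\lambda}$ against this volume shows that (13) tends to $\kappa_le^{-x}$ and is at most $\{1+o(1)\}\kappa_le^{-x}$, where
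$$
\kappa_{i+1}=\frac1{i+1}\binom{pi}{i}z_c^{\,i},\qquad z_c=\frac{a^a}{p^p}.
$$

*The constant.* Let $B(z)$ solve $B=1+zB^p$ with $B(0)=1$. Then $\sum_i\binom{pi}{i}z^i=B/(p-aB)$ (Graham et al., 1994, Section 5.4). As $B$ increases from $1$ to $p/a$, the variable $z=(B-1)B^{-p}$ increases from $0$ to $z_c$, with $dz=B^{-p-1}(p-aB)\,dB$. Hence
$$
\sum_{l\ge1}\kappa_l=\frac1{z_c}\int_0^{z_c}\frac{B}{p-aB}\,dz=\frac1{z_c}\int_1^{p/a}B^{-p}\,dB=\Big(\frac pa\Big)^p-\frac pa=K_d .
$$
Because this sum is finite, (13) shows that the sizes and costs of high clumps are tight. We may therefore restrict to sizes at most $M$ and let $M\to\infty$ afterwards.

*Poisson limit.* Suppose two distinct high clumps of sizes $l\le l'\le M$ intersect. Their union has at least $l+1$ points, has diameter at most $t^Cn^{-1/d}$, and lies where $E_0\ge(t-u)/l$. The expected number of such pairs is at most
$$
t^Cn\,e^{-(l+1)(t-u)/l}\le t^Cn^{-1/M}.
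$$
Whether an index set is a high clump is independent of the observations outside it. The sum, over intersecting pairs of index sets, of the products of their probabilities is $O(1/n)$. By Theorem 1 of Arratia et al. (1989), the total variation distance between a count of high clumps and the Poisson law with the same mean is bounded by a constant times these two quantities. Applying this to gains in any finite union of intervals proves convergence of the point process. The singletons contribute $\kappa_1=1$.

Finally, restrict $\bar x$ in the first calculation to a given ball of radius $3\tau$. The expected number of high clumps is then at most $Cn\tau^de^{-b_n}=o(1)$. By independence, the expected number of pairs of disjoint high clumps within distance $2\tau$ tends to zero. ∎

## D Proof for the Limit Law When $m>m_*$

Here $q<d/2$. By Lemma 8, it suffices to consider admissible $\theta$ with $\ell_n(\theta)\ge r(t-u)$.

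**The effect at a distance is $O(u)$.** Put
$$
D=\tfrac2q\,\Phi\,1_{3\mathcal B}\sum_j\delta_j^q\max(\|x-v_j\|,1/T)^{-q}.
$$
Within distance $1/T$ of the surplus centers, both $F$ and $D$ have $L^2$ norm at most $t^Cn^{-1/2}T^{q-d/2}$. Elsewhere in $3\mathcal B$ they differ by at most $n^{-1/2-c}$, by (10). Both have supremum at most $t^CT^{-q}$. So $\|F-D\|_*\le t^CT^{-c}$, and by (12) we may replace $F$ by $D$ in (11).

Move each surplus center to a nearby point of a fixed grid in $2\mathcal B$ with mesh $T^{-q-2}$, and call the result $\theta'$. This changes $D$ by at most $t^C/T$ in $\|\cdot\|_*$. Since $n|B_j|\le n^{-c}$, the local terms of $\theta'$ are at least $-o(1)$. Thus
$$
\ell_n(\eta)+\mathcal R_\eta(D)\le\ell_n(\theta')+o(1).
$$
If $\ell_n(\theta')\ge0$, then $\theta'$ lies in $\Theta^\circ$ and has one of only $t^C$ address vectors. Proposition 7 now gives $\ell_n(\eta)+\mathcal R_\eta(D)\le Cu$ w.h.p.

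**Each surplus center captures one observation.** By (10), $S_j\le\sum_{X_i\in B_j}E_0(X_i)+o(1)$. Sum $\exp\{\sum_{i\in J}E_0(X_i)\}$ over all sets $J$ of two or more observations in $\mathcal B$ with diameter at most $t^Cn^{-1/(2q)}$. The mean of this sum is at most
$$
Cnt^d\sum_{l\ge2}\big(t^Cn^{1-d/(2q)}\big)^{l-1}\le n^{1-c}.
$$
So w.h.p. any $B_j$ containing two or more observations has $S_j\le(1-c)t$. In every case $S_j\le t+Cu$, whereas $\sum_jS_j\ge rt-Cu$. Hence each $B_j$ contains exactly one observation, whose energy is $t+O(u)$. In particular, $\|v_j\|\asymp\sqrt t$.

**A quadratic expansion.** For $\|v\|\asymp\sqrt t$, consider the functions
$$
\Phi(x)\big\{1_{3\mathcal B}(x)\,\|v\|^q\max(\|x-v\|,1/T)^{-q}-1\big\}.
$$
They have envelope $C\Phi(x)\{\|x\|t^{-1/2}+t^C1(\|x\|\ge c\sqrt t)\}$, whose $L^2(P_0)$ norm tends to zero. By the maximal inequality, $\mathbb G$ is uniformly $o_p(\sqrt n)$ on this family.

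Put $b=\frac2q\sqrt n\sum_j\delta_j^q\|v_j\|^{-q}$ and $\zeta_n'=n^{-1/2}\mathbb G\Phi$. Use (1) and $n(P_\eta-P_0)D=\sqrt n\,\xi^\top\operatorname{Cov}_0(-\dot E,D)+o(1)$. We obtain
$$
\ell_n(\eta)+\mathcal R_\eta(D)=\xi^\top\zeta_n+b\zeta_n'-\tfrac12\big\{\xi^\top I\xi+2b\,\mu^\top\xi+b^2\operatorname{Var}_0\Phi\big\}+o_p(1+\|\xi\|^2+b^2).
$$
Let $Y_n=(\zeta_n'-\mu^\top I^{-1}\zeta_n)/\omega$. The quadratic is strictly concave. Its maximum over $\xi$ and $b\ge0$ is $\frac12\zeta_n^\top I^{-1}\zeta_n+\frac12(Y_n)_+^2$, attained at
$$
b=(Y_n)_+/\omega,\qquad \xi=I^{-1}(\zeta_n-b\mu). \tag{14}
$$

**Completion of Theorems 1(iii) and 2(iii).** Let $E_{(1)}\ge E_{(2)}\ge\cdots$ be the ordered values of $E_0(X_i)$. Distinct surplus centers capture distinct observations, so $\sum_jS_j\le\sum_{j\le r}E_{(j)}+o(1)$. Equality holds when the centers sit on the top $r$ observations. These locations are admissible by Lemma 10, and the widths can be chosen to bring $b$ arbitrarily close to (14). With (7), this gives
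$$
\Lambda_n=2\sum_{j\le r}E_{(j)}+(Y_n)_+^2+o_p(1).
$$
It also shows that $\hat\theta$ satisfies (14) up to $o_p(1)$.

Condition on the observations with $E_0>3t/4$. W.h.p. there are at most $n^{1/3}$ of them and they include the top $r$. They contribute $o(1)$ to $(\zeta_n,\zeta_n')$. The other observations are conditionally i.i.d., and the conditioning shifts the mean of their normalized sum by $o(1)$. By the central limit theorem, $(\zeta_n,Y_n)$ is asymptotically $\mathcal N(0,I)\otimes\mathcal N(0,1)$ and independent of the extremes. Lemma 10 for singletons completes the proof. ∎

## E Proof for the Limit Law When $m<m_*$

Here $q>d/2$. For an admissible surplus center $(v,\delta)$, put
$$
L=E_0(v),\qquad \varrho=\delta\sqrt L,\qquad y_i=\frac{X_i-v}{\varrho},\qquad \beta=\frac{ne^{-L}\varrho^d}{Z_0},\qquad \psi(y)=1-(1+\|y\|^{-q})^{-2/q}.
$$
The function $\psi$ is $C^2$, with $1-\psi(y)\asymp\min(\|y\|^2,1)$ and $\psi(y)\asymp(1+\|y\|)^{-q}$. Let $N$ be the number of $i$ with $\|y_i\|\le T$. By (5), w.h.p. $N\le t^C$ for all admissible centers. Define
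$$
S(v,\varrho)=L\sum_{\|y_i\|\le T}\psi(y_i)-\beta\int_{\|y\|\le T}(e^{L\psi}-1)\,dy .
$$
On $B_j$ we have $\Delta=L\psi+O(n^{-c})$ and $f_\eta=\{1+O(n^{-c})\}e^{-L}/Z_0$. So Lemma 9 becomes
$$
\ell_n(\theta)=\ell_n(\eta)+\sum_jS(v_j,\varrho_j)+o(1). \tag{15}
$$

**Proposition 11.** Fix $M$. W.h.p., whenever an admissible center has $S\ge b_n-M$, the set $J=\{i:\|y_i\|\le T\}$ is a clump and $S\le\operatorname{gain}(J)+o(1)$.

*Proof.* We first exclude all centers with $L\le t^{1-\gamma}$ and then treat the rest directly.

**Step 1. An integral bound.** Let $x=b_n-M-C$ with $C$ large. Then $x\ge t-u$ and $ne^{-x}\asymp t^{1-d/2}$.

On the ball $\|y\|\le T$, the intensity of the points $y_i$ is $\beta\{1+O(n^{-c})\}$, and their expected number is at most $t^C$. So, on configurations with $N\le t^C$, their law has density at most $2$ with respect to a Poisson process of intensity $\beta$. Let $\tilde P$ be the Poisson law with intensity $\beta e^{L\psi}$ on this ball. Its density with respect to the homogeneous process is $e^S$. Hence
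$$
\Pr(S\ge x,\ N\le t^C)\le2e^{-x}p,\qquad p=\tilde{\mathbb E}\big[e^{x-S}1(S\ge x,\ N\le t^C)\big].
$$

Let $a$ denote either $\varrho$ or $\delta$, and let $\chi\ge1$. Suppose the following holds w.h.p. at every point of some region where $S\ge b_n-M$. On the unit cube, the map $(z,w)\mapsto S(v+az,\varrho e^w)$ is bounded below by a function with Hessian of norm at most $C\chi$, and agrees with that function at the origin, both up to $o(1)$.

Then for $\|(z,w)\|_\infty\le\chi^{-1/2}$, at least one of the points $\pm(z,w)$ has $S\ge x$. So an exceedance of $b_n-M$ forces the set $\{S\ge x\}$ to have measure at least $c\chi^{-(d+1)/2}$ with respect to $a^{-d}dv\,d\varrho/\varrho$. By Markov's inequality, the probability of an exceedance in the region is at most
$$
o(1)+C\chi^{(d+1)/2}e^{-x}\iint p\,a^{-d}\,dv\,\frac{d\varrho}{\varrho}. \tag{16}
$$
The integral is over a slightly enlarged region. The term $o(1)$ is the probability that one of our high-probability events fails, and it is counted only once when we sum over regions.

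**Step 2. The region $L\le u^2$.** Let
$$
H=\beta\int_{\|y\|\le T}(e^{L\psi/2}-1)^2dy .
$$
Since $\psi$ is square integrable and bounded away from one on $\|y\|\ge1$, we have $c\beta L^2\le H\le Cn\varrho^d$. The part of $L\psi$ beyond $\|y\|=T$ has $\|\cdot\|_*\le t^CT^{-c}$. So (5) allows us to remove the cutoff:
$$
S=L\,\mathbb G\psi\Big(\frac{\cdot-v}{\varrho}\Big)-\beta\int_{\mathbb R^d}(e^{L\psi}-1-L\psi)\,dy+o(1). \tag{17}
$$
The subtracted term is of exact order $H$.

Take $a=\varrho$. The function inside $\mathbb G$, and its derivatives in $(z,w)$ up to order two, satisfy $|g|\le C(1+\|y\|)^{-q}$. Thus $\{|g|>\varepsilon\}$ lies in a ball of radius $C\varrho\varepsilon^{-1/q}$ about $v$. While this radius is below $1/t$, we have $nP_0(|g|>\varepsilon)\le C\beta\varepsilon^{-d/q}$. For the remaining $\varepsilon\le n^{-c}$, use the bound $Cn\varrho^d\varepsilon^{-d/q}$. Since $d/(2q)<1$, the first inequality in (5) gives
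$$
L|\mathbb Gg|\le CL(\sqrt{t\beta}+t)\le C(\sqrt{tH}+u^2t).
$$
By (17), $S\ge0$ forces $H\le Cu^2t$. Freezing $L$ over the unit cube changes $S$ by $o(1)$. Hence Step 1 applies with $\chi=u^2t$.

For fixed $L$, the laws of $S$ under $\tilde P$ are the marginals of a Lévy process with time parameter $H$. This process satisfies $\tilde{\mathbb E}e^{-S/2}=e^{-H/2}$, so its expected time in $[-1,1]$ is at most $\int_0^\infty e^{(1-H)/2}dH=2\sqrt e$. By the strong Markov property, the same bound holds for every interval of length one. Summing over the intervals $[x+i,x+i+1]$, $i\ge0$, gives
$$
\int_0^\infty p\,dH\le C .
$$

Under $\tilde P$, the jumps of $S$ are at most $2u^2$, its mean is at most $Cu^2H$, and its variance is at most $Cu^4H$. For $H\le t/u^3$, Bennett's inequality gives $p\le(Cu^2H/t)^{ct/u^2}$. Combining the two ranges of $H$,
$$
\int_0^\infty p\,H^{-2}dH\le Cu^6t^{-2}.
$$
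Now $\varrho^{-d}d\varrho/\varrho\le CnH^{-2}dH$, and $v$ ranges over a set of volume $Cu^d$. So (16) is at most $o(1)+u^Ct^{-1/2}$, which tends to zero.

**Step 3. Bounds for $L\ge u^2/2$.** Use $Cnt^d$ fixed balls of radius $t^Cn^{-1/d}$ such that every admissible ball $B(v,T\varrho)$ lies in one of them. Let $N'$ be the number of observations in one such ball, and $L'$ the energy at its midpoint. For a large constant $C_1$ we have $\mathbb Ee^{N'(L'-C_1u)}\le e$. A union bound gives, w.h.p.,
$$
N(L-C_1u)\le t+Cu,\qquad\text{and so}\qquad N\le2t/L. \tag{18}
$$

Put $\phi_i=L\{1-\psi(y_i)\}$ for the $N$ points, and $\lambda=\beta\int_{\|y\|\le T}e^{L\psi}dy$. With $s_i=\|X_i-v\|^2/\delta^2$,
$$
\phi_i=s_i\{1+(s_i/L)^{q/2}\}^{-2/q},\qquad \lambda=\frac{n\pi^{d/2}\delta^d}{Z_0}\{1+O(L^{-q/2})\}. \tag{19}
$$
For the second formula, substitute $y=z/\sqrt L$ and note that $\|y\|>1$ contributes a relative error $t^Ce^{-cL}$. Since $\beta T^d\le t^Ce^{-L}=o(1)$,
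$$
S=NL-\sum_i\phi_i-\lambda+o(1). \tag{20}
$$
If $S\ge t-u$, then (18) and (20) imply
$$
N\ge\frac t{2L},\qquad \sum_i\phi_i+\lambda\le CNu. \tag{21}
$$

**Step 4. The region $u^2\le L\le t^{1-\gamma}$.** Consider a block $L_0\le L\le2L_0$, and put $l_0=t/L_0\ge t^\gamma$. Take $a=\delta$, and freeze $L$ and the set of $N$ points. Points that enter the ball only increase $S$, and those that leave it change $S$ by at most $t^CT^{-q}$.

On the unit cube, the second derivatives of $\phi_i$ are bounded by $C$ in the $zz$ directions, by $C(1+\sqrt{\phi_i})$ in the $zw$ directions, and by $C(1+\phi_i)$ in the $ww$ direction. The term $\lambda$ becomes $\lambda e^{dw}$. By (18) and (21), Step 1 applies with $\chi=l_0u$.

By (20), the law of $S$ can be close to a lattice with span $L$, so we average $p$ over $L$ with $\lambda$ held fixed. Under $\tilde P$, the count $N$ is Poisson with mean $\lambda$. Given $N$, the $\phi_i$ are i.i.d., with density on their support proportional to
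$$
e^{-\phi}\,\phi^{d/2-1}\{1-(\phi/L)^{q/2}\}^{-1-d/q}.
$$
Let $L\in[L_0/2,3L_0]$ and $N=l\le t^C$. All the $\phi_i$ are at most $L_0/4$, except with probability $e^{-cu^2}$. On $(0,L_0/4]$, the ratio of the density at $L$ to the density at $L'>L$ is increasing in $\phi$. So the conditioned laws decrease stochastically in $L$.

Under the quantile coupling, $lL-\sum_i\phi_i-\lambda$ therefore increases in $L$ with slope at least $l$. It lies in any given unit interval for a set of $L$ of length at most $1/l$. Consequently
$$
\int_{L_0/2}^{3L_0}\tilde{\mathbb E}\big[e^{x-S}1(S\ge x)\mid N=l\big]\,dL\le\frac Cl .
$$
By (20), only $l\ge l_0/4$ contributes.

We have $\delta^{-d}d\varrho/\varrho\le Cn\lambda^{-2}d\lambda$ and $V'(L)\le CL_0^{d/2-1}$. Also $\int_0^\infty\tilde P(N=l)\lambda^{-2}d\lambda=1/\{l(l-1)\}$. The main term of (16) is thus at most
$$
C(l_0u)^{(d+1)/2}\,t^{1-d/2}L_0^{d/2-1}\sum_{l\ge l_0/4}l^{-3}\le u^Cl_0^{-1/2}.
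$$
Its sum over dyadic blocks is at most $u^Ct^{-\gamma/2}$, which tends to zero.

**Step 5. The region $L\ge t^{1-\gamma}$.** By (18) and (21), $N\le2t^\gamma$ and $\sum_i\phi_i+\lambda\le Ct^\gamma u$. Each $\phi_i$ is then $o(L)$. By (19), replacing $\phi_i$ by $s_i$ and $\lambda$ by $n\pi^{d/2}\delta^d/Z_0$ changes (20) by at most $C(t^\gamma u)^{1+q/2}L^{-q/2}$. This is $o(1)$, because $\gamma(1+q)<q/2$.

Since $\sum_i\|X_i-v\|^2\ge\sum_i\|X_i-\bar X_J\|^2$, we conclude that $\operatorname{cost}(J)\le Ct^\gamma u\le\sqrt t$ and $S\le\operatorname{gain}(J)+o(1)$. ∎

**Completion of Theorems 1(ii) and 2(ii).** Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the ordered gains of the clumps. By Lemma 10, for large $M$ we have $g_{(r)}>b_n-M$ with probability close to one. Distinct surplus centers have disjoint balls. So Proposition 11 gives
$$
\sum_jS(v_j,\varrho_j)\le\sum_{j\le r}g_{(j)}+o_p(1),
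$$
uniformly over admissible $\theta$.

Conversely, place a center at the mean of each of the top $r$ clumps. Give it the width that attains the cost, or width $n^{-2/d}$ for a singleton. By Lemma 10, this configuration is admissible w.h.p., and the sizes and costs are $O_p(1)$. Since $\phi_i\le s_i$, (19) and (20) show that it attains the upper bound up to $o_p(1)$. Taking $\eta=\tilde\eta$ in (15), we obtain
$$
\Lambda_n=2\sum_{j\le r}g_{(j)}+o_p(1).
$$
The ordered points of the limit process in Lemma 10 are $\log(K_d/\Gamma_j)$. This proves Theorem 1(ii).

The estimator $\hat\theta$ must maximize both parts of (15) up to $o_p(1)$. Hence $\ell_n(\hat\eta)\ge\ell_n(\tilde\eta)-o_p(1)$, and (1) gives $\sqrt n(\hat\eta-\tilde\eta)\to0$ in probability. Each surplus center covers a clump $J$ of size $O_p(1)$ and has energy asymptotic to $t/|J|$. Its norm therefore has order $\sqrt t$. ∎

## F Proofs for Calibration, Selection and Detection

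**Proof of Theorem 3.** (i) Theorem 1 was proved for convergent sequences of true parameters. The dependence of $b_n$ on the parameter is through a continuous additive constant, and $\tilde\eta$ is consistent. Passing to almost surely convergent subsequences shows that the bootstrap law of the statistic minus $2rb_n$ converges in probability to the limit in Theorem 1. That limit has a continuous and strictly increasing distribution function, which gives the claim.

(ii) By (6) and $p_n=o(n)$, values $k<k_0$ are not selected w.h.p. By Theorem 1, the criterion at $k_0+r$ exceeds the criterion at $k_0$ by $r(b_n-p_n)+O_p(1)$. This proves sufficiency and the statement about $\bar k$. For $r=1$, the $O_p(1)$ term has a limit law that is unbounded above. So consistency fails if $p_n-b_n$ is bounded above along a subsequence. ∎

**Proof of Theorem 4.** Let $\theta_v$ be the parameter of $f_v$, and let $\Delta_v=E_0-E_{\theta_v}$. Under $f_v$, the variable $\ell_n(\theta_v)$ has mean $\{\kappa+o(1)\}t$. By (10) and $q>d/2$, its variance is at most $Cn\delta^d=O(t)$. So $\ell_n(\theta_v)/t\to\kappa$ in probability, uniformly in $v$.

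Let $\kappa>1$. The proof of Lemma 5 applies with $f_v$ as the true density, since these densities are uniformly bounded and have uniformly Gaussian tails. With Lemma 6, it gives $\tilde\eta\to\eta_0$ in probability. By (10),
$$
\sqrt n\,\|(P_v-P_0)\dot E\|\le t^C\sqrt n\,(n^{-1}+n^{-q/d})\to0.
$$
So (1) holds under $f_v$ with $\zeta_n=O_p(1)$, and $\ell_n(\tilde\eta)=O_p(1)$. Thus $\Lambda_n\ge\{2\kappa+o_p(1)\}t$, whereas the critical value is $\{2+o_p(1)\}t$.

Now let $\kappa<\kappa_1<\kappa_2<1$. Let $f_v'$ be the density proportional to $f_0\exp\{\Delta_v1_{B(v,T\delta)}\}$. By (10), $nh^2(f_v,f_v')\le t^CT^{d-2q}\to0$. So the two product laws are asymptotically equal in total variation. It follows that $R_v=\prod_i(f_v'/f_0)(X_i)$ is at most $n^{\kappa_1}$ w.h.p. under $f_v'$.

Under $f_0$, the variable $\min(R_v,n^{\kappa_1})$ therefore has mean tending to one and variance at most $n^{\kappa_1}$. Choose $\lfloor n^{\kappa_2}\rfloor$ points $v\in\mathcal K$ whose balls are disjoint. For two such points, the contributions of one observation to the two exponents are nonnegative and have product zero. They are thus negatively quadrant dependent. This property is preserved under independent sums and increasing maps (Lehmann, 1966), so the truncated ratios have nonpositive covariances.

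Their average consequently tends to one in probability. The average of the $R_v$ is at least as large and has mean one, so it tends to one in $L^1$. Hence every test has average power over these alternatives at most its size plus $o(1)$. ∎

## G Related Literature

The model, the center-equality statistic and its bootstrap calibration are due to WZZ. From their work we use the smoothness of the energy and the positivity of the information at the true parameter.

For finite mixtures, Hartigan (1985) showed that the likelihood-ratio statistic can diverge. Liu and Shao (2004) found its $\log\log n$ rate and extreme-value limit in the two-component normal location model. Tight limits are available when the normalized scores form a Donsker class (Liu and Shao, 2003; Zhang and Volgushev, 2025), and Theorem 1 shows that the unrestricted WFCM model lies outside that theory. Gassiat and van Handel (2013) identified $\log\log n$ as the minimal order of penalty for strongly consistent selection in location mixtures. Le et al. (2026) obtained weak limits at the $n^{-1/4}$ scale for overfitted strongly identifiable mixtures.

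Growth of order $\log n$ is known in overparameterized neural networks (Fukumizu, 2003). The device behind (2), fitting narrow units to extreme observations, appears for regression in Hagiwara et al. (2001). It supplies a lower bound only. Proposition 7 gives the matching upper bound in our model, and Lemma 10 shows that single observations do not give the correct limit law when $m<m_*$.

The process $S$ in Appendix E is a multiscale scan statistic. Limit laws and detection boundaries for other scans are given by Rivera and Walther (2013), Kabluchko and Wang (2014), and Sharpnack and Arias-Castro (2016). In our problem the height of a bump is fixed by its location, which is why clumps of every finite size contribute to the limit.

Several proof techniques are standard. Lemma 5 follows the bracketing argument of Wong and Shen (1995). The change of measure in Step 1 of Proposition 11 is in the spirit of Siegmund and Yakir (2000). The lower bound in Theorem 4 uses the truncated likelihood-ratio method, as in Dümbgen and Spokoiny (2001).
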